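\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[mathscr]{euscript}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\mathsf{supp}}

\title{\LARGE\bf The Critical Moment of Attack-Resilient Estimation\\ with an Uncertain Support Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A noisy estimate of which sensors are attacked, called a \emph{support prior}, has been proposed as a way to tolerate attacks on more than half of the sensors. Existing guarantees concern one finite window. They do not say whether the observer can run forever, or close a loop around an unstable plant. We answer this question for every discrete-time linear time-invariant plant with bounded or Gaussian disturbances. The attacker is adaptive and may move at every step. The prior is any finite-valued signal of known law whose errors are drawn afresh at each step. We give an explicit number $\kappa$ such that the $r$th moment of the estimation error can be kept bounded if $r<\kappa$ and cannot if $r>\kappa$. For stabilizable plants, $\kappa$ is also the threshold for stabilization. One consequence is a square-root law. Fix a strictly unstable plant and $m$ sensors that each see every non-decaying mode at every step. If the labels are independently correct with a fixed probability in $(1/2,1)$ and the attacker cannot see the current ones, then order $\sqrt m$ safe sensors are necessary and sufficient. The observer that attains $\kappa$ is combinatorial. For independent labels and the same attacker, we also give a recursive observer of polynomial cost with signed weights. It needs a stronger, entropy-type condition, which is also necessary when the spectral radius is one.
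\end{abstract}

\section*{NOTATION}
We write $[m]=\{1,\dots,m\}$, $(a)_+=\max\{a,0\}$ and $\supp(x)=\{i:x_i\ne0\}$. The Euclidean and spectral norms are $\|\cdot\|$, and $\|X\|_{L^q}=(\E\|X\|^q)^{1/q}$. Logarithms are natural. The letter $K$ is a positive constant that may change from line to line. It may depend on the model and the design parameters, but never on the time, the attacker or the error scale $\rho$. We use Hoeffding's lemma: if $X$ lies in an interval of length $b$, then $\E e^{s(X-\E X)}\le e^{s^2b^2/8}$.

\section{INTRODUCTION}
A cyber-physical system under a false data injection attack (FDIA) must estimate its state from sensors of which some report arbitrary values. Without side information, this requires a safe majority \cite{fawzi}. Below that limit there are results for bounded noise \cite{nakahira}, Gaussian noise \cite{mishra}, moving attacks \cite{chang} and corruptions at random times \cite{chen}.

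Several kinds of side information have been used to go further, including state priors \cite{shinohara}, intermittent authentication \cite{khazraei} and support priors \cite{anubi}. Zheng and Anubi \cite{zheng} model a learned attack localizer as an oracle that labels each measurement correctly with a known probability, independently. They prune the labels until all retained measurements are safe with probability $\eta$, and then run a weighted $\ell_1$ observer on a fixed window. Later work relates the error of this observer to the precision of the prior \cite{dixon}.

These bounds hold on one window, with a probability less than one. An observer in a feedback loop meets the exceptional event again and again, and the attacker decides how large the resulting error is. So the basic question remains: \emph{how good must the prior be for the error to stay bounded for all time?}

We answer it in the sense of moments, for linear plants and priors whose errors are fresh at each step.
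\begin{enumerate}
\item \emph{Exact threshold.} For each mode of the plant, divide the information that the prior gives about it, under the worst attack, by its growth rate. Let $\kappa$ be the smallest ratio. The $r$th error moment can be bounded if $r<\kappa$ and cannot if $r>\kappa$ (Theorems \ref{thm:converse} and \ref{thm:main}). No restricted isometry or diagonalizability is assumed, and label errors may be correlated across sensors. We treat attackers who see the current labels and attackers who do not, each with its own $\kappa$.
\item \emph{Square-root law.} Take the prior of \cite{zheng} with fixed accuracy in $(1/2,1)$, and an attacker on $k$ sensors who does not see the current labels. A mode seen by $s\in(k,2k]$ sensors yields information of order $(s-k)^2/s$ per step (Theorem \ref{thm:sqrt}). A margin of order $\sqrt m$ sensors thus replaces the safe majority.
\item \emph{Recursive observer.} For that prior and attacker, a Kalman-like recursion with signed weights has bounded error moments under a stronger explicit condition (Theorem \ref{thm:signed}).
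\end{enumerate}

The closest thresholds that we know concern random channels without an attacker. They are the anytime capacity of Sahai and Mitter \cite{sahai}, and the critical arrival probability of intermittent Kalman filtering \cite{sinopoli}, whose dependence on eigenvalue cycles was found by Park and Sahai \cite{park}. Here the bad measurements are not identified, and the attacker can adapt false trajectories to all past labels.

Several of our tools are borrowed. Tests between convex sets of laws, and estimators built from pairwise tests, go back to Le Cam and Birg\'e; see \cite{birge,gjn}. We combine scales by Lepski's method \cite{lepski}. Unbiased signed weights are standard in learning with noisy labels \cite{natarajan}. The normalization in our recursion resembles Tyler's estimator \cite{tyler}, and its determinant potential is that of the ellipsoid method.

Section \ref{sec:model} sets up the models, defines $\kappa$ and constructs the attack. Section \ref{sec:design} gives the two observers, Section \ref{sec:examples} evaluates the threshold in examples, and Section \ref{sec:conclusion} lists what remains open.

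\section{MODEL DEVELOPMENT}\label{sec:model}

\subsection{Dynamical Model}
For $t\ge0$, consider
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t+e_t,
\end{equation}
with $x_t\in\R^n$, $y_t\in\R^m$ and attack $e_t$. The rows of $C$ are $c_1,\dots,c_m$.

\begin{assumption}\label{as:noise}
Either (a) the attacker chooses $x_0,w_t,v_t$ in the unit ball, or (b) they are zero-mean Gaussian with fixed positive definite covariances, each independent of everything generated before it.
\end{assumption}

Our observers use only the following consequence, which holds uniformly over attackers:
\begin{equation}\label{eq:moments}
\sup_t\|(x_0,w_t,v_t)\|_{L^q}<\infty\quad\text{for every }q\ge1.
\end{equation}

The defender knows the response $x^u$ of the noiseless plant to the input, started from zero. Replacing $(x,y)$ by $(x-x^u,\,y-Cx^u)$ is a causal and causally invertible change of data. Hence we take $B=0$ in the proofs about estimation.

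Let $N\ge1$ be the least integer such that $\lambda^N=\lambda'^N$ whenever $\lambda,\lambda'$ are eigenvalues of $A$ of modulus at least one whose ratio is a root of unity. Put $F=A^N$.

\begin{definition}[Mode, Footprint]
A \emph{mode} is a pair $(\mu,f)$ with $f\in\mathbb{C}^n\setminus\{0\}$, $Ff=\mu f$ and $|\mu|\ge1$. Its \emph{footprint} at time $s$ is $D_s(f)=\supp(CA^sf)$, which has period $N$ in $s$.
\end{definition}

\subsection{Threat Model}
Let $\mathscr T$ be a nonempty family of subsets of $[m]$. Step $t$ runs as follows. First $x_t$ and $v_t$ are realized, and the attacker selects a set $T_t\in\mathscr T$. Next an oracle emits a label $\ell_t$. Finally the defender receives $(y_t,\ell_t)$ and computes $\hat x_t$ and $u_t$, possibly with randomization. The injection is arbitrary subject to $\supp(e_t)\subseteq T_t$, so an attacked sensor may report the truth. Sensors outside $T_t$ are called \emph{safe}.

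\begin{assumption}\label{as:attacker}
The attacker knows the model and the defender's algorithm. Its choices may be random and may depend on everything generated so far. A \emph{blind} attacker fixes $e_t$ before $\ell_t$ is drawn. An \emph{informed} attacker fixes $e_t$ afterwards.
\end{assumption}

One of the two attacker types is fixed throughout.

\begin{definition}[Resilience]
For $r>0$, an observer is \emph{$r$-resilient} if $\E\|\hat x_t-x_t\|^r$ is bounded uniformly over all times and all attackers.
\end{definition}

\subsection{Prior Model}
\begin{assumption}\label{as:prior}
There are known laws $\Lambda_T$, $T\in\mathscr T$, on a finite set. Given everything generated before it, $\ell_t$ has law $\Lambda_{T_t}$.
\end{assumption}

Assumptions \ref{as:noise}--\ref{as:prior} are in force from now on. The main example, following \cite{zheng}, is the \emph{Bernoulli prior}. Here $\mathscr T$ consists of all sets of size at most $k$, and $\ell\in\{0,1\}^m$ has independent entries. The value $\ell_i=1$ has probability $p_i>1/2$ if sensor $i$ is safe, and $1-p_i$ otherwise. Put
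\begin{equation}\label{eq:weights}
\omega_i=\frac{\ell_i-(1-p_i)}{2p_i-1},\qquad \gamma=\min_i(2p_i-1).
\end{equation}
The weight $\omega_i$ has mean $1$ on a safe sensor and mean $0$ on an attacked one. It lies in an interval of length $1/\gamma$, and $|\omega_i|\le1/\gamma$.

Suppose that a true and a false trajectory disagree on a set $D$ of sensors. Let $I$ and $I'$ be the sets of sensors that contradict the first and the second. Every sensor in $D$ contradicts one of them, and only attacked sensors contradict the truth. This suggests the next definition.

\begin{definition}[Dispute, Affinity]
A \emph{dispute over} $D\subseteq[m]$ is a random tuple $(T,I,I',\ell)$ with
$$T\in\mathscr T,\qquad I\subseteq T,\qquad D\subseteq I\cup I'\subseteq[m].$$
The label $\ell$ must have law $\Lambda_T$ given $(T,I,I')$ in the blind case, and given $T$ in the informed case. Let $\mathscr Q(D)$ be the set of resulting laws of $\zeta=(I,I',\ell)$, and write $\bar\zeta=(I',I,\ell)$. The \emph{affinity} of $D$ is
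\begin{equation}\label{eq:beta}
\beta(D)=\max_{Q\in\mathscr Q(D)}\sum_\zeta\sqrt{Q(\zeta)Q(\bar\zeta)}\in[0,1].
\end{equation}
\end{definition}

The constraints on a dispute are linear in its law. So $\mathscr Q(D)$ is a nonempty polytope, and \eqref{eq:beta} is a finite convex program. The function $\beta$ is nonincreasing under inclusion. If $D\subseteq T\in\mathscr T$, then $\beta(D)=1$, by taking $I=I'=D$.

\begin{definition}[Critical Moment]
\begin{equation}\label{eq:kappa}
\kappa=\min_{(\mu,f)}\frac{J(f)}{\log|\mu|},\quad J(f)=-\sum_{s=0}^{N-1}\log\beta(D_s(f)).
\end{equation}
The minimum is over modes, with $0/0=0$ and $J/0=\infty$ for $J>0$. If there is no mode, $\kappa=\infty$.
\end{definition}

Only finitely many footprints exist, so the minimum is attained. Call $\phi$ a \emph{test} if $\phi(\bar\zeta)=-\phi(\zeta)\in\R$ for all $\zeta$.

\begin{lemma}\label{lem:test}
$\beta(D)=\inf_\phi\max_{Q\in\mathscr Q(D)}\E_Qe^{-\phi}$, where the infimum is over tests.
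\end{lemma}
\begin{proof}
The expectation is continuous, convex in $\phi$ and linear in $Q$, and $\mathscr Q(D)$ is compact and convex. By Sion's minimax theorem \cite{sion}, the infimum and maximum may be exchanged. For fixed $Q$, minimize separately on each pair $\{\zeta,\bar\zeta\}$, using $\inf_x(ae^{-x}+be^x)=2\sqrt{ab}$. A point with $\zeta=\bar\zeta$ contributes $Q(\zeta)$. The total is the sum in \eqref{eq:beta}.
\end{proof}

\begin{theorem}\label{thm:sqrt}
Consider the Bernoulli prior with all $p_i=p\in(1/2,1)$, and let $s=|D|$. Then $\beta(D)=1$ if $s\le k$, and $\beta(D)=0$ if $s>2k$. For $k<s\le2k$ and a blind attacker,
\begin{equation}\label{eq:sqrt}
\frac{2\gamma^2(s-k)^2}{s}\le-\log\beta(D)\le\frac{4\gamma^2(s-k)^2}{p(1-p)\,s}.
\end{equation}
For $k<s\le2k$ and an informed attacker, the upper bound still holds, and $-\log\beta(D)\ge2(ps-k)_+^2/s$.
\end{theorem}
\begin{proof}
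The case $s\le k$ was noted above. If $Q(\zeta)Q(\bar\zeta)>0$, then $|I|,|I'|\le k$, so $s\le2k$. Now let $k<s\le 2k$ and $g=s-k$.

For the blind lower bound, use the test
$$\phi=a\Big(\sum_{i\in D\setminus I}\omega_i-\sum_{i\in D\setminus I'}\omega_i\Big),\qquad a\ge0.$$
The two index sets are disjoint. The first contains at least $g$ safe sensors and the second contains none. Given $(T,I,I')$, Hoeffding's lemma yields $\E e^{-\phi}\le\exp(-ag+a^2s/(8\gamma^2))$. Take $a=4\gamma^2g/s$ and apply Lemma \ref{lem:test}.

For the informed bound, replace $\omega_i$ by $\ell_i$. Then
$\phi\ge a(\sum_{D\setminus T}\ell_i-\sum_{D\cap T}\ell_i)$.
Given $T$, the right side has mean at least $a(ps-k)$. Hence $\E e^{-\phi}\le\exp(-a(ps-k)+a^2s/8)$. Take $a=4(ps-k)_+/s$.

For the upper bound, let $b=\lfloor s/(2g)\rfloor\ge s/(4g)$. Choose disjoint $G,G'\subseteq D$, each made of $g$ cells of size $b$. With probability $1/2$, set $(I,I')=(D\setminus G,D\setminus G')$ and obtain $T$ from $D$ by deleting one uniformly random sensor from each cell of $G$, independently. Otherwise do the same with $G$ and $G'$ exchanged. This is a dispute for both attacker types.

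In one cell, let $X$ be the likelihood ratio of the labels under ``one random safe sensor'' against ``no safe sensor''. Under the second law, $X$ is an average of $b$ independent variables of mean $1$ and variance $\chi^2=\gamma^2/(p(1-p))$. H\"older's inequality gives $1=\E X\le(\E\sqrt X)^{2/3}(\E X^2)^{1/3}$. Therefore
$$\beta(D)\ge(\E\sqrt X)^{2g}\ge(1+\chi^2/b)^{-g}\ge e^{-4g^2\chi^2/s}.$$
\end{proof}

\subsection{A Successful FDIA}
\begin{theorem}\label{thm:converse}
If $r>\kappa$, no observer is $r$-resilient, whatever causal input law is used.

Moreover, suppose that $u=0$ and some mode has $J(f)<\infty$. Then no observer that uses only a fixed number of the latest pairs $(y_s,\ell_s)$ is $r$-resilient for any $r>0$.
\end{theorem}
\begin{proof}
Take a mode with $J(f)<\infty$ and a horizon $t=jN$. For $0\le s\le t$, put
$$d_s=\begin{cases}\mathrm{Re}(A^sf),&|\mu|>1,\\ (s/\sqrt t)\,\mathrm{Re}(A^sf),&|\mu|=1.\end{cases}$$
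Then $\supp(Cd_s)\subseteq D_s(f)$. Scale $f$, independently of $t$, so that the vector
$$\delta=(d_0,\ d_1-Ad_0,\ \dots,\ d_t-Ad_{t-1})$$
has norm at most one. This is possible when $|\mu|=1$ because $A^sf$ is then bounded. After multiplying $f$ by $\sqrt{-1}$ if needed, $\|d_t\|\ge|\mu|^j/K$ in the first case and $\|d_t\|\ge\sqrt t/K$ in the second.

We compare two scenarios. In scenario 0, write the disturbance $(x_0,w_0,\dots,w_{t-1})$ as $W$. In scenario 1, write it as $W+\delta$. The states are then $x_s(W)$ and $x_s(W)+d_s$. Under Assumption \ref{as:noise}(a), take $W=0$ and $v=0$. Under (b), the two laws of $W$ are Gaussians at bounded Mahalanobis distance. In both cases their overlap, meaning the mass of their minimum, is at least $1/K$.

Let $Q_s$ attain $\beta(D_s(f))$, chosen periodically in $s$. In both scenarios, at each step and independently of the past and the disturbances, the attacker generates a dispute $(T,I,I',\ell)$ with $(I,I',\ell)\sim Q_s$. A blind attacker draws $(T,I,I')$ first. An informed attacker draws $T$, sees $\ell$, and then draws $(I,I')$.
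\begin{itemize}
\item In scenario 0 it injects the entries of $Cd_s$ indexed by $I$. Put $\zeta_s=(I,I',\ell)$.
\item In scenario 1 it injects the entries of $-Cd_s$ indexed by $D_s(f)\setminus I'\subseteq I$. Put $\zeta_s=(I',I,\ell)$.
\end{itemize}
In both scenarios, $y_s$ equals $Cx_s(W)+v_s$ plus the restriction of $Cd_s$ to the first set in $\zeta_s$. So $\hat x_t$ is the same function of $W$, $v$, $(\zeta_s)$ and the defender's randomness. It is at distance at least $\|d_t\|/2$ from one of the two states. The two $r$th moments thus sum to at least $\|d_t\|^rO/K$, where
$$O=\sum_{\zeta_0,\dots,\zeta_t}\min\Big\{\prod_sQ_s(\zeta_s),\ \prod_sQ_s(\bar\zeta_s)\Big\}.$$

To bound $O$, draw the $\zeta_s$ independently from the laws $\sqrt{Q_s(\zeta)Q_s(\bar\zeta)}/\beta(D_s(f))$. The variables $Y_s=\log(Q_s(\zeta_s)/Q_s(\bar\zeta_s))$ are then bounded and symmetric. By Jensen's inequality,
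$$O=\E e^{-|\sum_sY_s|/2}\prod_{s=0}^t\beta(D_s(f))\ge e^{-jJ(f)-K\sqrt t}.$$

Let $r>\kappa$. Then some mode has either $J(f)<r\log|\mu|$, or $|\mu|=1$ and $J(f)=0$. In the first case, $\|d_t\|^rO\to\infty$. In the second, $Q_s(\zeta)=Q_s(\bar\zeta)$, so $O=1$ while $\|d_t\|\to\infty$.

For an observer with a fixed window, only the $\zeta_s$ in that window enter $O$. Then $O\ge1/K$, and again $\|d_t\|\to\infty$.
\end{proof}

\begin{remark}
Consider the prior of Theorem \ref{thm:sqrt} with $k\ge m/2$. Every mode then has $J(f)<\infty$. So unless $A$ is Schur stable, a fixed-window observer such as that of \cite{zheng} bounds no error moment. This is consistent with its guarantee, which holds with probability $\eta$.
\end{remark}

\section{RESILIENT OBSERVER DESIGN}\label{sec:design}
With $B=0$, the Schur stable component of the state has bounded moments of all orders. We estimate it by zero and absorb its output into $v_t$. This preserves \eqref{eq:moments}, the modes and their footprints. In this section we may therefore assume that \emph{all eigenvalues of $A$ have modulus at least one}, and $n\ge1$ is the dimension of this part. Let $\Pi_\mu$ be the spectral projector of $F$ at the eigenvalue $\mu$.

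\subsection{Visibility of Modes}
The first lemma reduces arbitrary trajectories to modes. It uses Szemer\'edi's theorem \cite{szemeredi}: for any $\epsilon'>0$ and $n$, and all large $\nu$, every subset of $\{0,\dots,\nu-1\}$ of size at least $\epsilon'\nu$ contains an $n$-term arithmetic progression.

\begin{lemma}\label{lem:visible}
For each $\epsilon\in(0,1)$ there are $\nu\ge1$ and $K_0>0$ with the following property. Let $z\in\R^n$, $b>0$ and $\|\Pi_\mu z\|>K_0b$. Then there is a mode $(\mu,f)$ such that at least $(1-\epsilon)\nu$ of the integers $j\in[0,\nu)$ satisfy
$$|c_iA^{jN+s}z|>b\quad\text{for all }0\le s<N,\ i\in D_s(f).$$
\end{lemma}
\begin{proof}
Take $\nu$ from Szemer\'edi's theorem with $\epsilon'=\epsilon/(mN)$. Call a pair $(i,s)$ \emph{quiet} if $|c_iA^sF^jz|\le b$ for at least $\epsilon'\nu$ values of $j<\nu$. For each quiet pair, pick a progression $j_0+aq$, $0\le a<n$, $q\ge1$, among these values.

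By the choice of $N$, the map $x\mapsto x^q$ is injective on the spectrum of $F$, and its derivative is nonzero there. By Hermite interpolation, $F$ is a polynomial in $F^q$. So $F$ and $F^q$ have the same invariant subspaces. By Cayley--Hamilton and the invertibility of $F$, the common kernel of the $n$ rows $c_iA^sF^{j_0+aq}$ is the largest $F$-invariant subspace of $\ker(c_iA^s)$.

Stack these rows for all quiet pairs into a matrix $H$. Then $\ker H$ is $F$-invariant, and every entry of $Hz$ has modulus at most $b$. If $\Pi_\mu$ vanished on $\ker H$, it would factor through $H$, giving $\|\Pi_\mu z\|\le K_0b$. One constant $K_0$ suffices here, because only finitely many pairs $(H,\mu)$ can occur.

Hence $\Pi_\mu$ does not vanish on $\ker H$, and the complexification of $\ker H$ contains an eigenvector $f$ with eigenvalue $\mu$. No pair $(i,s)$ with $i\in D_s(f)$ is quiet. These pairs together exclude at most $mN\epsilon'\nu=\epsilon\nu$ values of $j$.
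\end{proof}

\subsection{An Observer Attaining the Critical Moment}
We first rule out errors larger than a given $\rho$, using a window of length of order $\log\rho$. The difficulty is that the attacker adapts to past labels, so a union bound must run over candidates that are fixed before the labels are drawn. A fixed grid of states would cost a power of $\rho$ and miss the threshold. We use only $K\rho^{\epsilon}$ pairs of candidates, each built causally from the measurements.

\begin{lemma}\label{lem:scale}
Let $0<r_0<\kappa$. For every $t\ge0$ and $\rho\ge1$ there is an estimate $\tilde x_t(\rho)$, computed from data before time $t$, with
$$\Pr\{\|\tilde x_t(\rho)-x_t\|>\rho\}\le K\rho^{-r_0}.$$
\end{lemma}
\begin{proof}
It suffices to treat large $\rho$. Extend the system to negative times with zero state, noise and injection, except that $w_{-1}=x_0$. At those times fix any $T\in\mathscr T$, and let the observer draw the labels from $\Lambda_T$ itself.

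\emph{Step 1: parameters.} Fix $r_1\in(r_0,\kappa)$. Put $\beta_\delta=\min\{1,\beta+\delta\}$, and define $J_\delta$ as in \eqref{eq:kappa} with $\beta_\delta$ in place of $\beta$. There are finitely many footprints, so we can fix $\delta>0$ with
$$J_\mu:=\min_{f:\,(\mu,f)\text{ a mode}}J_\delta(f)>r_1\log|\mu|\ge0\quad\text{for all }\mu.$$
For every $D$, fix a test $\phi_D$ such that
\begin{equation}\label{eq:test}
\E_Qe^{-\phi_D}\le\beta_\delta(D)\quad\text{for all }Q\in\mathscr Q(D).
\end{equation}
Lemma \ref{lem:test} gives one if $\beta_\delta(D)<1$, and otherwise $\phi_D=0$ works.

Fix $\epsilon\in(0,1/4)$ with $(1-4\epsilon)r_1-\epsilon\ge r_0$, and take $\nu$ from Lemma \ref{lem:visible}. Put
$$L_0=\nu N,\qquad\Sigma=\mathscr T^{L_0},\qquad\Gamma=r_1N/\min_\mu J_\mu.$$
Fix a positive integer $L\ge2\Gamma\log|\Sigma|/\epsilon$. Let $n_b=\lceil\Gamma(\log\rho)/L\rceil$ and $\tau=n_bL$. Then
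\begin{equation}\label{eq:count}
\Gamma\log\rho\le\tau\le K\log\rho,\qquad|\Sigma|^{2n_b}\le K\rho^\epsilon.
\end{equation}
Let $\mathscr E$ be the event that $\|w_s\|,\|v_s\|\le\rho^\epsilon$ for all $s\in[t-\tau-L_0,t)$. By \eqref{eq:moments} with $q$ large, $\Pr(\mathscr E^c)\le K\rho^{-r_0}$.

\emph{Step 2: candidates.} For any $\sigma=(S_0,\dots,S_{L_0-1})\in\Sigma$, the rows $c_iA^s$ with $0\le s<L_0$ and $i\notin S_s$ have rank $n$. Indeed, suppose they annihilate some $z\neq0$. Apply Lemma \ref{lem:visible} with $\Pi_\mu z\ne0$ and $b$ small. It gives a mode and an index $j$ with $D_s(f)\subseteq S_{jN+s}$ for all $s<N$. Then $J(f)=0$, contradicting $\kappa>0$.

Split $[t-\tau,t)$ into $n_b$ blocks of length $L$. A \emph{path} $\pi\in\Sigma^{n_b}$ gives, for each block, a guess of the attacked sets during the $L_0$ steps before that block. Fit a noiseless trajectory by least squares to the measurements that the guess declares safe, and continue it through the block. This defines $z^\pi_s$ for $t-\tau\le s<t$. Put $z^\pi_t=Az^\pi_{t-1}$. For fixed $\pi$, the vector $z^\pi_s$ depends only on measurements before time $s$.

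Let $\pi^*$ be the random path whose guesses are all correct. On $\mathscr E$ we have $\|z_s^{\pi^*}-x_s\|\le K\rho^\epsilon$, since $L$, $L_0$ and $\Sigma$ are fixed. For a tolerance $R$, put
$$I^\pi_s=\{i:|y_{s,i}-c_iz^\pi_s|>R\},$$
and call $\pi$ \emph{coherent} if $\|z^\pi_{s+1}-Az^\pi_s\|\le R$ throughout the window. Choose $R=K_1\rho^\epsilon$ with a constant $K_1$ so large that, on $\mathscr E$, the path $\pi^*$ is coherent and $I_s^{\pi^*}\subseteq T_s$ for all $s$ in the window.

\emph{Step 3: selection.} For two paths, define
\begin{align*}
D_s^{\pi\pi'}&=\{i:|c_i(z^\pi_s-z^{\pi'}_s)|>2R\}\subseteq I^\pi_s\cup I^{\pi'}_s,\\
S(\pi,\pi')&=\sum_{s=t-\tau}^{t-1}\phi_{D_s^{\pi\pi'}}(I^\pi_s,I^{\pi'}_s,\ell_s)=-S(\pi',\pi).
\end{align*}
Call the paths \emph{far apart} if $\|z_t^\pi-z_t^{\pi'}\|>\rho/2$. A coherent path $\pi$ \emph{wins} if $S(\pi,\pi')>0$ for every coherent $\pi'$ far from it. Output $z_t^\pi$ for the first winning path in a fixed order, or zero if there is none.

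By antisymmetry, two winners cannot be far apart. So if $\mathscr E$ holds and $\pi^*$ wins, the error is at most $\rho/2+K\rho^\epsilon\le\rho$.

\emph{Step 4: far paths have small total affinity.} We claim that coherent paths that are far apart always satisfy
\begin{equation}\label{eq:cost}
\prod_s\beta_\delta(D_s^{\pi\pi'})\le K\rho^{-(1-4\epsilon)r_1}.
\end{equation}
Let $d_s=z_s^\pi-z_s^{\pi'}$. Since $\|A^{-j}\|\le K(1+j)^n$, coherence gives $\|d_s-A^{s-t}d_t\|\le K\tau^{n+1}R$. For large $\rho$, it follows that
\begin{equation}\label{eq:contain}
D_s^{\pi\pi'}\supseteq\{i:|c_iA^{s-t}d_t|>\rho^{2\epsilon}\}.
\end{equation}
Some $\mu$ has $\|\Pi_\mu d_t\|\ge\rho/(2n)$. Consider the integers $a\ge1$ with
$$a\nu\le j_*:=\min\Big\{\frac{(1-3\epsilon)\log\rho}{\log|\mu|},\ \frac\tau N\Big\},$$
where the first entry is infinite if $|\mu|=1$. Since $\|F^j\Pi_\mu\|\le K(1+j)^n|\mu|^j$, for large $\rho$ we have
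$$\|\Pi_\mu F^{-a\nu}d_t\|\ge\frac{\rho^{3\epsilon}}{K\tau^n}>K_0\rho^{2\epsilon}.$$
Apply Lemma \ref{lem:visible} with $z=F^{-a\nu}d_t$ and $b=\rho^{2\epsilon}$. By \eqref{eq:contain} and the monotonicity of $\beta_\delta$, the times in $[t-aL_0,\,t-(a-1)L_0)$ contribute at least $(1-\epsilon)\nu J_\mu$ to $-\sum_s\log\beta_\delta(D_s^{\pi\pi'})$. These intervals are disjoint, and all terms of the sum are nonnegative. The sum is therefore at least
$$(1-\epsilon)(j_*-\nu)J_\mu\ge(1-\epsilon)(1-3\epsilon)r_1\log\rho-K,$$
by the choices of $\delta$ and $\Gamma$. This proves \eqref{eq:cost}.

\emph{Step 5: the correct path wins.} Fix deterministic paths $\pi,\pi'$. Let $(\tilde I_s,\tilde I'_s)=(I^\pi_s,I_s^{\pi'})$ if $I_s^\pi\subseteq T_s$, and $(\tilde I_s,\tilde I'_s)=(\emptyset,[m])$ otherwise. Condition on the history before step $s$. Then $D_s^{\pi\pi'}$ is fixed, and by Assumptions \ref{as:attacker} and \ref{as:prior} the tuple $(T_s,\tilde I_s,\tilde I_s',\ell_s)$ is a dispute over it. By \eqref{eq:test} and successive conditioning,
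$$X_{\pi\pi'}=\prod_s\frac{\exp(-\phi_{D_s^{\pi\pi'}}(\tilde I_s,\tilde I'_s,\ell_s))}{\beta_\delta(D_s^{\pi\pi'})}$$
has mean at most one.

Suppose that $\mathscr E$ holds and $\pi^*$ does not win. Then $S(\pi^*,\pi')\le0$ for some coherent $\pi'$ far from $\pi^*$, and \eqref{eq:cost} gives $X_{\pi^*\pi'}\ge\rho^{(1-4\epsilon)r_1}/K$. Apply Markov's inequality to every deterministic pair and use \eqref{eq:count}. This event has probability at most $K\rho^{\epsilon-(1-4\epsilon)r_1}\le K\rho^{-r_0}$.
\end{proof}

\begin{theorem}\label{thm:main}
If $0<r<\kappa$, there is an observer that is $r$-resilient under every causal input law.
\end{theorem}
\begin{proof}
Fix $r_0\in(r,\kappa)$. Put $G_t=(t+1)(1+\|A\|)^t$, so that $\|x_t\|_{L^q}\le KG_t$ for each fixed $q$. For $j\ge0$, let $X_j=\tilde x_t(2^j)$ if $2^j<G_t^2$, and $X_j=0$ otherwise. By Lemma \ref{lem:scale} in the first case, and Markov's inequality with $q\ge2r_0$ in the second,
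$$\Pr\{\|X_j-x_t\|>2^j\}\le K2^{-jr_0}.$$
Let $\hat\jmath$ be the least $j$ such that $\|X_j-X_i\|\le2^{i+1}$ for all $i>j$. It is found from finitely many estimates. Output $\hat x_t=X_{\hat\jmath}$.

If $\|X_i-x_t\|\le2^i$ for all $i\ge j$, then $\hat\jmath\le j$ and $\|\hat x_t-x_t\|\le3\cdot2^j$. Hence $\Pr\{\|\hat x_t-x_t\|>3\cdot2^j\}\le K2^{-jr_0}$ for all $j$, which bounds the $r$th moment.
\end{proof}

The next corollary refers to the original plant \eqref{eq:plant}.

\begin{corollary}\label{cor}
(i) Let $(A,B)$ be stabilizable. If $0<r<\kappa$, some causal controller keeps $\E\|x_t\|^r$ bounded over all times and attackers. If $r>\kappa$, none does.

(ii) Consider the prior of Theorem \ref{thm:sqrt} and a blind attacker. Suppose that $A$ has spectral radius $\lambda>1$, that all footprints equal $[m]$, and that $g=m-k\le m/2$. An $r$-resilient observer
\begin{align*}
\text{exists if}\quad&g>\gamma^{-1}\sqrt{rm(\log\lambda)/2},\\
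\text{does not exist if}\quad&g<(2\gamma)^{-1}\sqrt{p(1-p)\,rm\log\lambda}.
\end{align*}
\end{corollary}
\begin{proof}
For (i), apply a stabilizing state feedback to $\hat x_t$. The closed loop is a stable linear system driven by inputs with bounded $r$th moments. Conversely, a controller that bounds $\E\|x_t\|^r$ makes $\hat x_t=0$ an $r$-resilient observer, so Theorem \ref{thm:converse} applies. For (ii), $\kappa=-\log\beta([m])/\log\lambda$, and Theorem \ref{thm:sqrt} applies.
\end{proof}

\begin{remark}
Any $r$-resilient observer yields a pruning rule. Keep sensor $i$ when $|y_{t,i}-c_i\hat x_t|\le R$, where $R=K(1-\eta)^{-1/r}$. By Markov's inequality, at each time and with probability at least $\eta$, every safe sensor is kept and every kept sensor has $|e_{t,i}|\le2R$. The rule of \cite{zheng} certifies $e_{t,i}=0$ instead, but at common accuracy $p$ it keeps at most $\log\eta/\log p$ measurements.
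\end{remark}

\subsection{A Recursive Observer with Signed Weights}
The observer above enumerates attacked sets. For the Bernoulli prior and a blind attacker, this can be avoided. Let $\Delta$ be the worst average number of safe sensors that see a mode, and let $h$ be the entropy of the plant:
$$\Delta=\min_{(\mu,f)}\frac1N\sum_{s=0}^{N-1}(|D_s(f)|-k)_+,\quad h=\sum_i(\log|\lambda_i(A)|)_+.$$
For the reduced plant, $h=\log|\det A|$. Given $r\ge1$, set
$$\theta=\frac{\gamma^2\Delta}{2(n+3)rm},\qquad\alpha=\frac{rm\theta^2}{\gamma^2}.$$
Let $\bar A=\mathrm{diag}(A,1)$ and $E_0=\mathrm{diag}(0,\dots,0,1)$. The observer stores one symmetric matrix $M$ of size $n+1$, initially the identity. At time $t$ it does the following.
\begin{enumerate}
\item For $i=1,\dots,m$, with $a=[c_i,\,-y_{t,i}]^\top$ and the weight \eqref{eq:weights},
\begin{equation}\label{eq:update}
M\leftarrow M+\theta\,\omega_{t,i}\,\frac{aa^\top}{1+a^\top M^{-1}a}.
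\end{equation}
\item Output the minimizer $\hat x_t$ of $[z^\top,1]\,M\,[z^\top,1]^\top$ over $z$.
\item Set $M\leftarrow e^{-\alpha}\bar A^{-\top}M\bar A^{-1}+E_0$.
\end{enumerate}
With rank-one updates of $M^{-1}$, a step costs $O(mn^2+n^3)$ arithmetic operations. No noise level is needed. A measurement labeled as attacked is \emph{subtracted}, so each attacked measurement has zero mean effect, whatever its value.

\begin{theorem}\label{thm:signed}
Consider the Bernoulli prior, a blind attacker and $r\ge1$. If
\begin{equation}\label{eq:entropy}
\gamma^2\Delta^2>8(n+3)\,r\,m\,h,
\end{equation}
then the recursive observer is $r$-resilient. If $h=0$, condition \eqref{eq:entropy} is also necessary for any observer to be $r$-resilient.
\end{theorem}
\begin{proof}
If $h=0$ and \eqref{eq:entropy} fails, then $\Delta=0$. Some mode then has $J(f)=0$, so $\kappa=0$ and Theorem \ref{thm:converse} applies.

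Now assume \eqref{eq:entropy}. We have $\theta|\omega_{t,i}|\le\theta/\gamma\le1/8$ and $aa^\top\preceq(a^\top M^{-1}a)M$. So \eqref{eq:update} produces a matrix between $\frac78M$ and $\frac98M$, and $M$ stays positive definite. Define
$$V=[x_t^\top,1]\,M\,[x_t^\top,1]^\top,\qquad Z=1/\det M.$$
We reveal the labels one at a time. Because the attacker is blind, $M$, $a$, $V$ and $T_t$ are determined before the current weight $\omega$ is revealed.

\emph{Step 1: the error is controlled by $V$ and $Z$.} Let $M_{11}$ be the leading $n\times n$ block of $M$. The updates \eqref{eq:update} in one time step add at most $C^\top C$ to it. The time update maps it to $e^{-\alpha}A^{-\top}M_{11}A^{-1}$. Since $e^{-\alpha/2}A^{-1}$ is Schur stable, $\|M_{11}\|\le K$ always.

Completing the square gives
$$V=V_{\min}+(x_t-\hat x_t)^\top M_{11}(x_t-\hat x_t),$$
where $0<V_{\min}\le V$ and $\det M=V_{\min}\det M_{11}$. Hence
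\begin{equation}\label{eq:VZ}
\|\hat x_t-x_t\|^2\le\frac{KV}{\det M_{11}}\le KV^2Z.
\end{equation}

\emph{Step 2: $V$ is bounded in $L^{2r}$.} A safe sensor increases $V$ by at most $v_{t,i}^2$. An attacked sensor multiplies $V$ by $1+\theta\omega\psi$, where $\psi\in[0,1]$ is determined before $\omega$, and $\omega$ has conditional mean zero. Setting $\psi=0$ for safe sensors, the new value satisfies
$$V'\le Ve^{\theta\omega\psi}+v_{t,i}^2.$$
Hoeffding's lemma and Minkowski's inequality give
$$\|V'\|_{L^{2r}}\le e^{r\theta^2/(4\gamma^2)}\|V\|_{L^{2r}}+K.$$
Over $m$ sensors, the factor is $e^{\alpha/4}$. After the time update, with $x_{t+1}$ in place of $x_t$, the bound on $M_{11}$ gives
$$V'\le1+e^{-\alpha}(\sqrt V+K\|w_t\|)^2\le1+e^{-\alpha/2}V+K\|w_t\|^2.$$
The net factor per step is $e^{-\alpha/4}<1$, so $\|V\|_{L^{2r}}\le K$.

\emph{Step 3: $Z$ is bounded in $L^r$.} Put $\xi=a^\top M^{-1}a/(1+a^\top M^{-1}a)$. The update \eqref{eq:update} multiplies $Z$ by
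$$(1+\theta\omega\xi)^{-1}\le\exp(-\theta\omega\xi+\theta^2/\gamma^2).$$
The time update multiplies $Z$ by at most $e^{(n+1)\alpha+2h}$.

By the choice of $\theta$, we have $(n+3)\alpha=\theta\Delta/2$, and \eqref{eq:entropy} says that $2h<\theta\Delta/2$. So we can fix $\epsilon\in(0,1)$ with
$$\chi:=(1-\epsilon)^2\theta\Delta-(n+3)\alpha-2h>0.$$
Take $\nu$ and $K_0$ from Lemma \ref{lem:visible}, and let $L_0=\nu N$. Write $Z_t$ for the value of $Z$ at the start of step $t$.

At that moment $M\succeq E_0$, so $V_{\min}\ge1$ and $\det M_{11}\le1/Z_t$. Thus some unit vector $z$ has $z^\top M_{11}z\le Z_t^{-1/n}$. During step $t+s$, with $s<L_0$, the vector $\bar z=[(A^sz)^\top,0]^\top$ satisfies $\bar z^\top M\bar z\le2^{mL_0}Z_t^{-1/n}$. By Cauchy--Schwarz, for sensor $i$ at that step,
$$a^\top M^{-1}a\ge2^{-mL_0}Z_t^{1/n}(c_iA^sz)^2.$$
Some $\mu$ has $\|\Pi_\mu z\|\ge1/n$. Apply Lemma \ref{lem:visible} with $b=1/(2nK_0)$. Whatever sets are attacked, at least $(1-\epsilon)L_0\Delta$ safe measurements in these $L_0$ steps have $|c_iA^sz|>b$. Hence there is a constant $Z_*$ such that
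$$Z_t\ge Z_*\quad\Longrightarrow\quad\sum_{\text{safe}}\xi\ge(1-\epsilon)^2L_0\Delta.$$

Let $\bar\omega\in\{0,1\}$ be the conditional mean of $\omega$. By Hoeffding's lemma and successive conditioning, $\exp(-r\theta\sum(\omega-\bar\omega)\xi)$ has conditional mean at most $e^{rL_0\alpha/8}$, where the sum is over all $mL_0$ measurements. Also $m\theta^2/\gamma^2\le\alpha$. On the event $Z_t\ge Z_*$, these bounds give
$$\E[Z_{t+L_0}^r\mid\text{history before step }t]\le e^{-rL_0\chi}Z_t^r.$$
In all cases, $Z$ grows by at most a constant factor within $L_0$ steps. So $\E Z_{t+L_0}^r\le e^{-rL_0\chi}\E Z_t^r+K$, and $\E Z^r\le K$ at all times.

Finally, \eqref{eq:VZ} and Cauchy--Schwarz give
$$\E\|\hat x_t-x_t\|^r\le K(\E V^{2r})^{1/2}(\E Z^r)^{1/2}\le K.$$
\end{proof}

\section{NUMERICAL EXAMPLES}\label{sec:examples}
The values in this section are computed from the formulas above and involve no simulation.

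\subsection{Closed-Form Thresholds}
Take a scalar plant $A=a>1$, two identical sensors, $k=1$ and accuracy $p$. Only $(I,I')=(\{1\},\{2\})$ and its reverse contribute to \eqref{eq:beta}, and they force $T=I$. For both attacker types, $\beta(\{1,2\})=4p(1-p)$. Hence
$$\kappa=\kappa_0:=\frac{-\log(4p(1-p))}{\log a}.$$
The mean-square boundary is $4p(1-p)a^2=1$. For $p=0.9$, it lies at $a=5/3$.

Suppose instead that the oracle reveals $T_t$ with probability $p_0$ and is silent otherwise. Only silent outcomes contribute to \eqref{eq:beta}, and $\beta(\{1,2\})=1-p_0$. The boundary $(1-p_0)a^2=1$ coincides with the scalar threshold of intermittent Kalman filtering \cite{sinopoli}.

Return to the Bernoulli prior. Let $A$ be $a$ times a planar rotation by $\vartheta$, and let both sensors measure the first coordinate. If $\vartheta/\pi$ is irrational, then $\kappa=\kappa_0$. If $\vartheta/\pi$ has reduced denominator $N\ge2$, every nonzero vector is an eigenvector of $F$. It can be hidden from the sensors in one step out of $N$, and in no more. So $\kappa=(1-1/N)\kappa_0$.

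\subsection{Many Sensors and a Weak Prior}
Take $p=0.6$, as in \cite{zheng}, with the scalar plant $a=1.01$, identical sensors, a blind attacker and $r=2$. For $m=20$, Corollary \ref{cor} shows that $3$ safe sensors per step suffice. For $m=1000$, it shows that $16$ suffice and $5$ do not. Theorem \ref{thm:signed} guarantees the recursive observer with $127$ safe sensors out of $1000$. Without a prior, $501$ are needed.

\section{CONCLUSION}\label{sec:conclusion}
For linear plants and a support prior with known law and fresh errors, the number $\kappa$ in \eqref{eq:kappa} separates the error moments that can be bounded under an adaptive FDIA from those that cannot. With a Bernoulli prior and a blind attacker, a signed recursion gives resilience at polynomial cost under \eqref{eq:entropy}, and this condition is exact at spectral radius one.

Three points remain open. We do not decide the boundary case $r=\kappa$. We do not estimate the constants in the moment bounds, which may be large. For strictly unstable plants, \eqref{eq:entropy} involves the dimension and the sum of the growth rates, whereas $\kappa$ involves one mode at a time, and we do not know how much of this gap an efficient observer can close.

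\end{document}
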